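# The Label Complexity of Invariant Representations and Risks with Linear Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised domain adaptation often seeks an encoder whose features, and whose best predictor, are shared by two domains. We ask how many target labels this takes when the encoder must be learned. We study arbitrary bounded distributions and a shared linear encoder that discards $s$ of $d$ directions.

Suppose that invariance is exact, labels are noiseless, and the predictor is $L$-Lipschitz with $L$ at least a fixed power of $d/\epsilon$. For small error $\epsilon$, the minimax number of target labels is $\Theta(s(d-s)\log L/\epsilon)$ with up to $\exp(L^{1/8})$ unlabeled target points. It is $\Theta(s\min\{s,d-s\}\log L/\epsilon)$ with $\exp(L^5)$ or more. For polynomial predictors of fixed degree, polynomially many source and unlabeled points already bring the number of labels down to $O(s^2\log(dL/\epsilon)/\epsilon)$. We also give bounds that allow noise and slight misalignment.

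The main tool is a stability theorem for the subspaces on which a real polynomial is small. It reduces the search over encoders to a short list computed without labels.

## 1. Introduction

Predictors are often trained on one distribution and used on another. A standard remedy is to learn features that have the same law in both domains [2, 3], but this alone can fail [4]. Li et al. [1] therefore consider semi-supervised domain adaptation (Semi-DA), where a few target labels are available. Their method, LIRR, seeks features $Z$ such that $(Z,Y)$ has the same law in both domains. It combines invariant representations with invariant risks [5].

Their generalization bound concerns a fixed encoder, and its remainder term is as large as that of training on the target labels alone. It thus leaves open the question behind the method: *if a jointly invariant encoder exists but must be learned, how many target labels are needed, and how many can unlabeled data replace?*

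Some labels are unavoidable. Let the source be uniform on $(\pm1,0)$, labeled by the sign, and let the target be uniform on $(0,\pm1)$. The encoders $x_1+x_2$ and $x_1-x_2$ both align the domains and fit the source, yet they predict opposite target labels.

A linear encoder that discards $s$ of $d$ directions has $s(d-s)$ degrees of freedom, and one might expect to pay labels for all of them. We show that after alignment only about $s^2$ of them matter, for every pair of bounded distributions. Table 1 summarizes the rates.

| Predictor | Unlabeled target points $k$ | Target labels |
|---|---|---|
| $L$-Lipschitz | $k\le\exp(L^{1/8})$ | $\Theta(s(d-s)\log L/\epsilon)$ |
| $L$-Lipschitz | $k\ge\exp(L^5)$ | $\Theta(s\min\{s,d-s\}\log L/\epsilon)$ |
| degree $q\ge2$, with $d-s\ge3$ | $k=0$ | $\Omega(s(d-s))$ |
| degree $q$ | $k\ge L^{Cq}$ | $O(s^2\log L/\epsilon)$ |

*Table 1. Exact invariance, noiseless labels, enough source data, $\epsilon\le c$ and $L\ge(d/\epsilon)^C$, for absolute constants $c,C$.*

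Our contributions are as follows.

- We prove generalization bounds for a learned linear encoder with a nonlinear head. Given enough source and unlabeled data, the complexity charged to the target labels is $O(s^2\log(dL/\epsilon))$ (Theorems 4.1 and 4.2).
- We prove a stable list theorem for arbitrary real polynomials, which explains these bounds and gives an algorithm (Theorem 5.1).
- We prove the lower bounds in Table 1 (Theorem 6.1). For Lipschitz heads they match the upper bounds up to constants, and they show that exponentially many unlabeled points are needed for the saving.

## 2. Related Work

### 2.1 Domain Adaptation

Discrepancy bounds [2, 4] and transfer exponents [8] compare two domains in a given feature space. Learning a shared linear projection by distribution matching goes back at least to [6], and moment matching is a common alignment loss [7].

Three works are closest to ours.

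- Ha and Chen [9] obtain minimax target sample sizes that scale with the dimension of an intervention. They assume linear structural causal models and linear predictors.
- Bhattacharjee, Rittler and Chaudhuri [10] train nearest-neighbor heads on the source and select the encoder with target labels. They assume margins and nearby feature supports. Their label bound uses a dimension of the whole encoder class, which they bound by $d^2$ for linear maps. They also give a two-encoder example like the one above.
- Kostin et al. [11] obtain matching bounds for linear regression when causal knowledge supplies a finite collection of feature subsets.

We borrow the scheme of fitting on the source and selecting on the target from these works. Our assumptions differ from theirs. The new point is that alignment itself supplies a short list of candidates, with nonlinear heads and no model for the distributions.

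### 2.2 Measures with Common Projections

Two measures with many equal projections must be close; see [12] for a quantitative result in tomography. In moment terms, equal projections are linear subspaces inside a hypersurface. Kazhdan and Polishchuk [13] study such subspaces of minimal codimension in the exact setting. Diakonikolas and Kane [14] construct small covers for the near-zero set of a large space of polynomials. We need a cover for near-zero *subspaces* of a single polynomial.

Our proofs use several known ideas. Differentiating a polynomial to expose the directions normal to its zero set resembles maximal contact in resolution of singularities [15]. We choose among these directions with a barycentric spanner [16]. The lower bounds use the regular polygons of tomography [17] and discrete Gaussians, as in [18, 19].

## 3. Preliminaries

### 3.1 Semi-supervised Domain Adaptation

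Inputs lie in the unit ball $\mathbb B\subset\mathbb R^d$ and labels lie in $[0,1]$. The source and target laws are $\mathcal D_S$ and $\mathcal D_T$. The learner receives three independent i.i.d. samples: $n$ labeled source points $(x_i,y_i)$, $k$ unlabeled target points, and $m$ labeled target points.

The target risk is $\operatorname{err}_T(f)=\mathbb E_T|\bar f(X)-Y|$, where $\bar f$ is $f$ clipped to $[0,1]$. Its empirical version on the $m$ labeled points is $\widehat{\operatorname{err}}_T(f)$. We write $f_S(x)=\mathbb E_S[Y\mid X=x]$, and $\|\cdot\|_S,\|\cdot\|_T$ for the $L^2$ norms of the two input laws. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 Encoders, Heads and Invariance

Fix $1\le s<d$. For a subspace $W$, let $\Pi_W$ be the orthogonal projection onto $W$. The encoder $g_W=\Pi_{W^\perp}$ discards $W$. Every linear encoder with kernel $W$ carries the same information as $g_W$. We put $\operatorname{dist}(U,V)=\|\Pi_U-\Pi_V\|_{\rm op}$.

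For $L\ge2$, let $\mathcal F_\infty$ be the class of $L$-Lipschitz functions $\mathbb B\to[-L,L]$. Let $\mathcal F_q\subset\mathcal F_\infty$ consist of the polynomials of degree at most $q\ge1$. The predictors built on $g_W$ form the compact convex set
$$\mathcal F_q(W)=\{f\in\mathcal F_q:f=f\circ g_W\}.$$

**Definition 3.1.** The pair $(\mathcal D_S,\mathcal D_T)$ is *invariant* if there are an $s$-dimensional $W$ and $f\in\mathcal F_q(W)$ such that $g_W(X)$ has the same law in both domains and $Y=f(X)$ almost surely in both.

For an accuracy $\epsilon\in(0,1/2)$ and a sufficiently large $C$, set
$$t=\min\{2q,\ d\lceil256dL^4/\epsilon^4\rceil\},\qquad \Gamma=(dL/\epsilon)^{Ct},\qquad \kappa=s\min\{s,d-s\}\log(dL/\epsilon).$$
Thus $\Gamma$ is polynomial in $dL/\epsilon$ for fixed $q$, with an exponent that does not depend on $s$. We measure misalignment by
$$\Delta(W)=\sum_{j=1}^t\big\|\mathbb E_S\,g_W(X)^{\otimes j}-\mathbb E_T\,g_W(X)^{\otimes j}\big\|_F .$$
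Its empirical version $\widehat\Delta$ uses the source inputs and the unlabeled target points.

## 4. Generalization Bounds for Learned Encoders

Neither bound in this section assumes an invariant pair. Fix $\delta\in(0,1/2)$ and put $\lambda=(\kappa+\log(1/\delta))/m$. The first bound concerns the output $\hat f$ of the algorithm in Section 5.2.

**Theorem 4.1 (Noisy labels).** Let $\min\{n,k\}\ge\Gamma\log(1/\delta)$.

(a) With probability at least $1-\delta$, for every $s$-dimensional $W$ and every $f\in\mathcal F_q(W)$,
$$\operatorname{err}_T(\hat f)\le R+C\sqrt{R\lambda}+C\lambda,$$
where
$$R=\operatorname{err}_T(f)+\|f-f_S\|_S+\sqrt{\Gamma\Delta(W)}+3\epsilon .$$

(b) Suppose that $\Delta(W)=0$, that $\Delta(V)\ge\gamma$ for all $V\subsetneq W$ and some $\gamma\in(0,1]$, and that $\min\{n,k\}\ge\Gamma\gamma^{-2}\log(1/\delta)$. If $f$ minimizes the source squared loss over $\mathcal F_q(W)$, then the term $\|f-f_S\|_S$ can be deleted.

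Part (a) is strongest when the encoder loses nothing on the source. Part (b) allows spurious features that are predictive on the source, provided that removing each of them is needed for alignment.

The second bound holds for all encoders and heads at once, and every term in it is observable.

**Theorem 4.2 (Uniform bound).** Let $q=\infty$ and $k\ge\Gamma\log(1/\delta)$. With probability at least $1-\delta$, for every $s$-dimensional $W$ and every $f\in\mathcal F_\infty(W)$,
$$\operatorname{err}_T(f)\le2\,\widehat{\operatorname{err}}_T(f)+C\Big(\max_{i\le n}|f(x_i)-y_i|+\Gamma\widehat\Delta(W)+\epsilon+\lambda\Big).$$

**Remark 4.1.** Theorem 4.2 applies to any training procedure that fits the source, aligns the features to precision $\epsilon/\Gamma$, and fits the target labels. Unlike the bound of [1], it allows the encoder to depend on all three samples. The head affects the number of target labels only through $\log L$.

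## 5. Learning from a Short List of Encoders

### 5.1 Geometric Interpretation

Define the moment polynomial
$$\varphi(\xi)=\sum_{j=1}^t\big(\mathbb E_S\langle\xi,X\rangle^j-\mathbb E_T\langle\xi,X\rangle^j\big).$$
Then $\Delta(W)=0$ exactly when $\varphi$ vanishes on $W^\perp$. Such $W$ can form a large family, since adding arbitrary directions to an aligning subspace preserves alignment. The next theorem shows that this is essentially the only source of large families, even for approximate alignment.

For a subspace $U$, write $\|\varphi\|_U=\sup_{U\cap\mathbb B}|\varphi|$.

**Theorem 5.1 (Stable list theorem).** Let $\varphi$ be any real polynomial of degree at most $t$ on $\mathbb R^d$, where $t\ge1$ is arbitrary. Let $1\le s<d$ and $0<\rho\le1/2$. There is a list $\mathcal L$ of at most
$$(dt/\rho)^{Cs\min\{s,d-s\}}$$
subspaces with the following property. Every $s$-dimensional $W$ contains a subspace $V$ such that
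$$\min_{U\in\mathcal L}\operatorname{dist}(U,V)\le\rho\qquad\text{and}\qquad\|\varphi\|_{V^\perp}\le(dt/\rho)^{Ct}\,\|\varphi\|_{W^\perp}.$$

One list serves all $W$ and all levels of misalignment, and the loss is linear in the misalignment.

The idea of the proof is that gradients of derivatives of $\varphi$ point nearly into $W$. They can be evaluated at points described by only $O(s)$ real parameters. Any direction of $W$ that these gradients fail to reveal is one along which $\varphi$ stays small, so it need not be discarded.

The exponent of order $t$ is necessary. Take $\varphi=\xi_1^t$, $s=1$, small $\rho$ and large $d$. The lines at angle $\theta=10\rho$ from $e_1$ cannot be covered by a short list. For some of them we must take $V=\{0\}$, which loses a factor $(\sin\theta)^{-t}$.

### 5.2 Algorithm Design

Put $\rho=\epsilon^2/(8L^2)$. The three steps use the three kinds of data in turn.

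1. **Align.** Apply Theorem 5.1 to the empirical moment polynomial. This gives a list $\mathcal L$ with $\log|\mathcal L|\le C\kappa$.
2. **Fit.** For each $U\in\mathcal L$, let $f_U$ minimize the squared loss on the source sample over $\mathcal F_q(U)$.
3. **Select.** Return the $f_U$ with the smallest $\widehat{\operatorname{err}}_T$.

## 6. Label Complexity

Let $m_q(\epsilon,k)$ be the least $m$ for which some learner has expected target risk at most $\epsilon$ on every invariant pair. The learner is given $\mathcal D_S$, $k$ unlabeled target points and $m$ labeled ones.

**Theorem 6.1.** There are absolute constants $c,C$ such that the following hold for $\epsilon\le c$.

1. For every $q$, we have $m_q(\epsilon,k)\le C\kappa/\epsilon$ if $k\ge\Gamma$, and
$$m_q(\epsilon,0)\le Cs(d-s)\log(dL/\epsilon)/\epsilon.$$
Both bounds need only $\lceil\Gamma\rceil$ source points in place of $\mathcal D_S$.
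2. If $L\ge(2s)^C$, then for every $k$, even if the target input law is known,
$$m_\infty(\epsilon,k)\ge c\,s\min\{s,d-s\}\log L/\epsilon.$$
3. If $L\ge d^C$ and $k\le\exp(L^{1/8})$, then
$$m_\infty(\epsilon,k)\ge c\,s(d-s)\log L/\epsilon.$$
4. If $q\ge2$, $d-s\ge3$ and $L\ge d^C$, then
$$k+m_q(\epsilon,k)\ge s(d-s)/8.$$

When $L\ge(d/\epsilon)^C$ for a large enough $C$, we have $\log(dL/\epsilon)\le2\log L$ and $\Gamma\le\exp(L^5)$. This gives Table 1.

In that regime, unlabeled data reduce the worst-case label cost for Lipschitz heads by a factor of order $\max\{1,(d-s)/s\}$. The gain is large for encoders that discard little. It is only a constant for bottlenecks that keep at most half of the dimensions.

## 7. Conclusion

For shared linear encoders, the two invariances sought by LIRR have a provable joint benefit. Source labels determine the head, alignment reduces the encoder to $O(s^2)$ relevant parameters, and target labels settle the rest. For polynomial heads of fixed degree this takes polynomially many samples. For Lipschitz heads with large $L$, the resulting label bound is optimal and requires exponentially many unlabeled points.

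## Appendix A. Proofs

We use four standard facts.

- **(F1)** A univariate polynomial of degree at most $t$ that is bounded by $1$ on $[-1,1]$ has coefficients of total absolute value at most $6^t$. This follows from its Chebyshev expansion. Consequently, dilating a centered ball by $R\ge1$ multiplies the supremum of a degree-$t$ polynomial by at most $(6R)^t$.
- **(F2)** Any $N$ real polynomials of degree at most $D\ge1$ in $p$ variables realize at most $(CDN)^p$ sign patterns in $\{-,0,+\}^N$ [20].
- **(F3)** If $K\subset\mathbb R^d$ is a convex body, $E\subset K$ has positive volume and $\deg p\le t$, then $\sup_K|p|\le(4d|K|/|E|)^t\sup_E|p|$ [21].
- **(F4)** For a probability measure and a set family of VC dimension $v\ge1$, some $Cv$ points meet every member of measure at least $1/4$ [22].

### A.1 Proof of the list theorem

We first find a few evaluation points that serve all the polynomials we will meet.

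**Lemma A.1.** There is a set $\mathcal A\subset[-1,1]^d$ of size at most $Cd^2\log(dt)$ with the following property. For any $d\times d$ matrix $\pi$ and any $v\in\mathbb R^d$, put $c_j(a)=(\partial_v^j\varphi)(\pi a)$. Then some $a\in\mathcal A$ satisfies
$$|\nabla c_j(a)|\le4d^2t^3|c_j(a)|\qquad(0\le j<t),\tag{1}$$
$$\max_{j\le t}|c_j(a)|\ge(8d)^{-t}\max_{j\le t}\sup_{[-1,1]^d}|c_j|.\tag{2}$$

*Proof.* Draw $a$ uniformly from the cube. By (F3), condition (2) holds with probability at least $1/2$.

A univariate polynomial $p$ of degree at most $t$ satisfies $|p'|\le(t/\theta)|p|$ at distance at least $\theta$ from the real parts of its roots. The exceptional set has relative measure at most $t\theta$ in $[-1,1]$. Take $\theta=1/(4dt^2)$ and apply this along each of the $d$ axes to each of $c_0,\dots,c_{t-1}$. Then (1) fails with probability at most $1/4$. So the set of good points has measure at least $1/4$.

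Treat the right side of (2) as a real parameter. For fixed $a$, goodness is then a Boolean combination of $2t+1$ polynomial inequalities of degree at most $2t$ in $d^2+d+1$ parameters. By (F2), the good sets belong to a family of VC dimension at most $Cd^2\log(dt)$. Apply (F4). ∎

The next lemma splits $W$ into directions that a set of vectors reveals and directions that it does not.

**Lemma A.2.** Let $\dim W=s$ and $\theta\in(0,1)$. Let $\mathcal G\subset\mathbb R^d$ be bounded, with $|\Pi_{W^\perp}z|\le1$ for all $z\in\mathcal G$. There are a subspace $V\subset W$ and at most $s$ linearly independent vectors $z_i\in\mathcal G$ such that:

(i) every unit vector of $V$ is within $\theta$ of $\operatorname{span}(z_i)$;

(ii) $|\langle w,z\rangle|\le2s/\theta$ for all $z\in\mathcal G$ and all unit $w\in W\cap V^\perp$.

*Proof.* Choose $z_i\in\mathcal G$ so that the vectors $\Pi_Wz_i$ form a basis of $\operatorname{span}(\Pi_W\mathcal G)$ whose volume is at least half the supremum over such choices. Let $H$ be the matrix with these columns. By Cramer's rule, every $\Pi_Wz$ with $z\in\mathcal G$ equals $H\alpha$ for some $\alpha$ with $\|\alpha\|_\infty\le2$.

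Let $V$ be spanned by the left singular vectors of $H$ with singular value at least $\sqrt s/\theta$. A unit $w\in V$ equals $H\alpha$ with $\|\alpha\|_1\le\theta$. Hence
$$\Big|w-\sum_i\alpha_iz_i\Big|=\Big|\sum_i\alpha_i\Pi_{W^\perp}z_i\Big|\le\theta,$$
which is (i). A unit $w\in W\cap V^\perp$ has $|H^\top w|\le\sqrt s/\theta$, which gives (ii). ∎

*Proof of Theorem 5.1.* We use the following elementary fact. If every unit vector of $V$ is within $\theta<1$ of a subspace $U$, then $\Pi_UV$ has the same dimension as $V$, and $\operatorname{dist}(V,\Pi_UV)\le\theta$.

**Coordinates.** Take a $d\times s$ basis matrix of $W$ and a set $I$ of $s$ rows with the largest minor. After a change of basis, we get a basis matrix $G$ whose rows in $I$ form the identity and whose entries are at most $1$ in absolute value.

Rounding the other $s(d-s)$ entries to multiples of $\rho/d$ moves $W$ by at most $\rho$. So the $s$-dimensional subspaces have a $\rho$-net of size $(d/\rho)^{Cs(d-s)}$. If $s\ge d-s$, take this net as $\mathcal L$ and take $V=W$. From now on assume $s<d-s$.

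Write $\Lambda=W^\perp$. Let $\mathbb R^I$ be the coordinate subspace on $I$, and let $E_I:\mathbb R^s\to\mathbb R^I$ be the coordinate embedding. Put $\pi=\mathrm{Id}-E_IG^\top$. Since $G^\top E_I$ is the identity, $\pi$ maps into $\Lambda$ and fixes $\Lambda$. Moreover,
$$x-\pi x\in\mathbb R^I,\qquad|x-\pi x|\le d|x|,\qquad\|\pi\|\le2d.$$

**The list.** Let $\mathcal U$ consist of all spans of at most $s$ linearly independent vectors of the form
$$(\nabla\partial_{v_i}^{j_i}\varphi)(a_i+u_i),\qquad a_i\in\mathcal A,\quad0\le j_i<t,\quad u_i,v_i\in\mathbb R^I.$$
Here $I$ ranges over all $s$-subsets of the coordinates, so $\mathcal U$ does not depend on $W$.

There are at most $(s+1)(dt|\mathcal A|)^s$ discrete choices. For each, the spanning vectors form a matrix $Z$ whose entries have degree at most $t$ in at most $2s^2$ real parameters. The projection onto the span is
$$Z\operatorname{adj}(Z^\top Z)Z^\top/\det(Z^\top Z).$$
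Its entries are ratios of polynomials of degree at most $2st$, with positive denominator.

Compare each entry with each multiple of $\rho/(3d)$ in $[-1,1]$. By (F2), there are at most $(Cstd^3/\rho)^{2s^2}$ outcomes. Two spans with the same outcome are within distance $\rho/3$. Hence $\mathcal U$ has a $(\rho/3)$-net of size $(dt/\rho)^{Cs^2}$.

For each member of this net, put a $(\rho/3)$-net of all its subspaces into $\mathcal L$. By a volume bound in the space of $s\times s$ matrices, this costs a further factor of at most $(C/\rho)^{s^2}$.

**The subspace $V$.** Fix $W$ and $\eta>0$. Apply Lemma A.2 with $\theta=\rho/3$ to the vectors
$$\frac{z}{|\Pi_\Lambda z|+\eta},\qquad z=(\nabla\partial_v^j\varphi)(\pi a),$$
where $a\in\mathcal A$, $0\le j<t$, $v\in\mathbb R^I$ and $|v|\le d$. Since $\pi a-a\in\mathbb R^I$, the selected vectors span a member of $\mathcal U$. By (i) and the construction of the list, $V$ is within $\rho$ of a member of $\mathcal L$.

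**Smallness on $V^\perp$.** If $V=W$, there is nothing to prove. Otherwise take a unit $w\in W\cap V^\perp$ and put $v=w-\pi w$. Choose $a\in\mathcal A$ by Lemma A.1 for this $\pi$ and $v$.

For $j<t$ let $z=(\nabla\partial_v^j\varphi)(\pi a)$. Then
$$c_{j+1}(a)=\langle v,z\rangle=\langle w,z\rangle-\langle\pi w,\Pi_\Lambda z\rangle .$$
By (ii),
$$|c_{j+1}(a)|\le(6s/\rho+2d)\,(|\Pi_\Lambda z|+\eta).$$
We also have $\nabla c_j(a)=\pi^\top z$. Since $\pi$ fixes $\Lambda$, this gives $|\Pi_\Lambda z|\le|\nabla c_j(a)|$. By (1),
$$|c_{j+1}(a)|+\eta\le K(|c_j(a)|+\eta),\qquad K=40d^3t^3/\rho.$$

Since $\pi a\in\Lambda$ and $|\pi a|\le2d^2$, (F1) gives $|c_0(a)|\le(12d^2)^t\|\varphi\|_\Lambda$. Iterate the recursion and apply (2). For all $j\le t$ and $\xi\in\Lambda\cap\mathbb B$, we obtain
$$|\partial_v^j\varphi(\xi)|=|c_j(\xi)|\le E:=(96d^3K)^t(\|\varphi\|_\Lambda+\eta).$$

Every point of $V^\perp$ of norm at most $1/(3d)$ can be written as $\xi'+\tau w$. Here $\xi'\in\Lambda$, the vector $w$ is as above, and $|\xi'|,|\tau|\le1/(3d)$. This point equals $\xi+\tau v$ with $\xi=\xi'+\tau\pi w\in\Lambda\cap\mathbb B$. Taylor's formula bounds $|\varphi|$ there by $eE$. By (F1),
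$$\|\varphi\|_{V^\perp}\le e(18d)^tE\le(dt/\rho)^{Ct}(\|\varphi\|_\Lambda+\eta).$$

Finally let $\eta\to0$. The list does not depend on $\eta$, and the subspaces of $W$ form a compact set. A limit of the subspaces $V$ has both required properties. ∎

### A.2 Proof of the generalization bounds

Let $t$ be as in Section 3.2 and put $B=(17\sqrt d)^t$. The next lemma holds for any two input laws on $\mathbb B$, including empirical ones.

**Lemma A.3.** For every subspace $V$,
$$\|\varphi\|_{V^\perp}\le\Delta(V)\le tB\|\varphi\|_{V^\perp}.$$
Suppose also that $u=u\circ g_V$ satisfies $|u|\le4L^2$ on $\mathbb B$. Assume either that $u$ is a polynomial of degree at most $t$, or that $u$ is $8L^2$-Lipschitz and $t=d\lceil256dL^4/\epsilon^4\rceil$. Then
$$|\mathbb E_Su-\mathbb E_Tu|\le\epsilon^2+4L^2B\Delta(V).\tag{3}$$

*Proof.* Write a polynomial as $p(x)=\sum_{j\le t}\langle A_j,x^{\otimes j}\rangle$ with symmetric tensors $A_j$. By (F1), each homogeneous part is bounded on $\mathbb B$ by $6^t\sup_{\mathbb B}|p|$. By polarization, each entry of $A_j$ is at most $e^j$ times this bound. Hence
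$$\|A_j\|_F\le B\sup_{\mathbb B}|p|.$$

The coefficient tensors of $\varphi\circ g_V$ are the moment differences in $\Delta(V)$. This gives the upper bound on $\Delta(V)$, and Cauchy–Schwarz gives the lower bound. The same estimate shows
$$|\mathbb E_S\,p\circ g_V-\mathbb E_T\,p\circ g_V|\le B\Delta(V)\sup_{\mathbb B}|p|,$$
which proves (3) for polynomials.

For Lipschitz $u$, extend $u$ to $[-1,1]^d$ by radial projection onto $\mathbb B$. Let $p$ be its Bernstein polynomial of degree $t/d$ in each variable. Then $|p|\le4L^2$ and
$$|p-u|\le8L^2\sqrt{d^2/t}\le\epsilon^2/2.$$
Since $u=u\circ g_V$, the polynomial $p\circ g_V$ approximates $u$ on $\mathbb B$ equally well. This proves (3). ∎

Theorem 5.1 and Lemma A.3 now give the following statement about the list in the algorithm. For every $s$-dimensional $W$ there are $V\subset W$ and $U\in\mathcal L$ with
$$\operatorname{dist}(U,V)\le\rho,\qquad\widehat\Delta(V)\le\Gamma_0\widehat\Delta(W),\qquad\Gamma_0=(dL/\epsilon)^{C_0t}.\tag{4}$$
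Here $C_0$ is absolute. We choose the constant in $\Gamma$ much larger than $C_0$.

*Proof of Theorem 4.1.* With probability at least $1-\delta/2$, the following two events hold.

First, for all subspaces $V$,
$$|\widehat\Delta(V)-\Delta(V)|\le\zeta:=Ct\sqrt{\log(1/\delta)/\min\{n,k\}}.$$
This is concentration of the mean of the bounded Hilbert-space vector $(X^{\otimes j})_{j\le t}$. It holds uniformly in $V$ because projections contract Frobenius norms.

Second, the empirical and true source squared losses differ by at most $\epsilon^2/2$ throughout $\mathcal F_q$. Indeed, the logarithm of the sup-norm covering number of $\mathcal F_q$ at scale $c\epsilon^2/L$ is at most $(dL/\epsilon)^{C_0t}$. If $t=2q$, this follows by counting coefficients. Otherwise it follows by gridding $\mathbb B$, because $d\le t$. Hoeffding's inequality and a union bound give the claim.

Fix $W$ and $f\in\mathcal F_q(W)$, and take $V,U$ from (4). Then $f\in\mathcal F_q(V)$, and
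$$\Delta(V)\le\Gamma_0\Delta(W)+(\Gamma_0+1)\zeta.\tag{5}$$
By the sample size condition, $4L^2B\Delta(V)\le\Gamma\Delta(W)+\epsilon^2$.

Let $f^*$ minimize the true source squared loss over $\mathcal F_q(V)$, and put $f'=f_U\circ g_V$. Exchanging $g_U$ and $g_V$ changes a predictor by at most $L\rho$, and changes its squared loss by at most $4L^2\rho$. Comparing $f_U$ with $f^*\circ g_U$ shows that the squared loss of $f'$ exceeds that of $f^*$ by at most $\epsilon^2+8L^2\rho=2\epsilon^2$.

The function $f^*$ is the $L^2$ projection of $f_S$ onto the convex set $\mathcal F_q(V)$. Therefore
$$\|f'-f^*\|_S\le\sqrt2\,\epsilon,\qquad\|f^*-f\|_S\le\|f_S-f\|_S.\tag{6}$$

The function $u=(f'-f)^2$ satisfies the hypotheses of Lemma A.3. So
$$\|f_U-f\|_T\le L\rho+\|f'-f\|_S+\sqrt{2\epsilon^2+\Gamma\Delta(W)}\le\|f-f_S\|_S+\sqrt{\Gamma\Delta(W)}+3\epsilon.$$
Thus $\operatorname{err}_T(f_U)\le R$.

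The candidates are independent of the labeled target sample, and there are at most $e^{C\kappa}$ of them. Bernstein's inequality and a union bound show that, with probability at least $1-\delta/2$, the selected candidate has risk at most $R^*+C\sqrt{R^*\lambda}+C\lambda$, where $R^*=\min_U\operatorname{err}_T(f_U)$. This proves (a).

Under the assumptions of (b), inequality (5) gives $\Delta(V)<\gamma$, so $V=W$. We may then take $f^*=f$ in (6), which removes the term $\|f-f_S\|_S$. ∎

*Proof of Theorem 4.2.* For a subspace $U$, let $y_U(x)$ be the label of a source point that minimizes $|g_U(x-x_i)|$. Put
$$u_U(x)=\min\Big\{1,\ L\min_i|g_U(x-x_i)|\Big\}.$$
Fix $W$ and $f$, take $V,U$ from (4), and let $\iota=\max_i|f(x_i)-y_i|$. Since $f=f\circ g_V$ and $2L\rho\le\epsilon$,
$$|\bar f-y_U|\le u_U+\epsilon+\iota,\qquad|u_U-u_V|\le\epsilon\qquad\text{on }\mathbb B.\tag{7}$$

The function $u_V$ is $L$-Lipschitz, factors through $g_V$, and vanishes on the source sample. Apply (3) to the empirical source law and the true target law. Then use (4) and concentration of the target moments. With probability at least $1-\delta/2$, simultaneously for all $W$,
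$$\mathbb E_Tu_U\le\Gamma\widehat\Delta(W)+C\epsilon.$$

Now condition on the source and unlabeled samples. By multiplicative Chernoff bounds, with probability at least $1-\delta/2$, every $U\in\mathcal L$ satisfies
$$\operatorname{err}_T(y_U)\le2\,\widehat{\operatorname{err}}_T(y_U)+C\lambda,\qquad\widehat{\mathbb E}\,u_U\le2\,\mathbb E_Tu_U+C\lambda.$$
Here $\widehat{\mathbb E}$ averages over the labeled target inputs. Use (7) under the true law to pass from $f$ to $y_U$, and under the empirical law to pass back. This proves the bound. ∎

### A.3 Proof of the label complexity bounds

*Proof of Theorem 6.1(1).* For an invariant pair, $\operatorname{err}_T(f)$, $\|f-f_S\|_S$ and $\Delta(W)$ all vanish. Apply Theorem 4.1 with accuracy and failure probability $c\epsilon$. The change of accuracy and the factor $\log(1/\delta)$ are absorbed into the constant in $\Gamma$.

For $k=0$, use as the list a $\rho$-net of all $s$-dimensional subspaces, and take $V=W$ in the same proof. Then $\Delta(V)=0$, so no moments need to be estimated. ∎

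Two lemmas prepare the lower bounds. We write TV for total variation distance.

**Lemma A.4.** Let $(\mathcal D_S,\mathcal D_i)$, $i\le N$, be invariant pairs with a common source, where $N\ge16$. Let $Q$ be an input law, and let $y_i$ be binary functions with $Q(y_i\ne y_j)\ge1/4$ for $i\ne j$. Suppose that:

- $\mathcal D_i$ is within TV $\beta$ of the law of $(X,y_i(X))$ with $X\sim Q$;
- the input law of $\mathcal D_i$ is within TV $\beta'$ of $Q$.

If $\beta\log_2N\le1/4$, $k\beta'\le1/8$ and $\epsilon\le1/100$, then $m_q(\epsilon,k)\ge\log_2N/(400\epsilon)$.

*Proof.* Put $\alpha=100\epsilon$ and use the targets $(1-\alpha)\mathcal D_S+\alpha\mathcal D_i$. They still form invariant pairs with $\mathcal D_S$. Draw $i$ uniformly, and suppose that $\alpha m\le\frac14\log_2N$.

Replacing $\mathcal D_i$ by the law of $(X,y_i(X))$ changes the law of the data by at most $\alpha m\beta+k\beta'\le1/4$ in TV. After the replacement, reveal the mixture component of each point. Only the binary labels from the second component depend on $i$, so the data carry at most $\alpha m$ bits about $i$. By Fano's inequality, every estimate of $i$ errs with probability at least $1/2$. Before the replacement, it therefore errs with probability at least $1/4$.

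Estimate $i$ by the $y_j$ nearest to the learner's clipped output in $L^1(Q)$. When this estimate is wrong, the output is at distance at least $1/8$ from $y_i$. Its target risk is then at least $\alpha(1/8-\beta)\ge\alpha/16$. So the expected risk is at least $\alpha/64>\epsilon$. ∎

Write $x=(a,b)\in\mathbb R^r\times\mathbb R^s$ and $G_A(x)=a+Ab$ for $A\in\mathbb R^{r\times s}$. This encoder has an $s$-dimensional kernel.

**Lemma A.5.** Let $M\ge C(r+s)^4$ be an integer, and let $A_1,\dots,A_N$ be matrices with $N\le M^{(r+s)^2}$. Write $G_i=G_{A_i}$. Under a law $Q$, suppose that every coordinate of $G_i(X)$ has a unimodal density bounded by $M^4$. Suppose that for $i\ne j$ the same holds for some coordinate of $G_i(X)-G_j(X)$.

Then there are a binary function $y$ and an $M^7$-Lipschitz function $h:\mathbb R^r\to[0,1]$, both periodic under $M^{-4}\mathbb Z^r$, such that
$$Q(h\circ G_i\ne y\circ G_i)\le4r/M^2,\qquad Q(y\circ G_i\ne y\circ G_j)\ge1/4\quad(i\ne j).$$

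*Proof.* Reduce a unimodal density bounded by $M^4$ modulo a period $p\le M^{-4}$. The resulting density is at most $1/p+M^4\le2/p$.

Divide the torus $\mathbb R^r/M^{-4}\mathbb Z^r$ into cubes of side $M^{-5}$, and give each cube an independent fair bit $y$. Each cube has mass at most $2/M$ under each $G_i(X)$. For $i\ne j$, the points $G_i(X)$ and $G_j(X)$ share a cube with probability at most $4/M$. So the expected disagreement is at least $3/8$.

Changing one bit changes the disagreement by at most the sum of that cube's two masses. The squares of these sums add up to at most $8/M$. By McDiarmid's inequality, the disagreement is below $1/4$ with probability at most $e^{-M/256}<N^{-2}$. Fix bits that work for all pairs.

Define
$$h=y\cdot\min\{1,\ M^7\operatorname{dist}(\cdot,\text{cube boundaries})\}.$$
This function is $M^7$-Lipschitz. It differs from $y$ only when some coordinate is within $M^{-7}$ of $M^{-5}\mathbb Z$. Each coordinate does so with probability at most $4/M^2$. ∎

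In the next two proofs we take $M=\lfloor(L/2)^{1/7}\rfloor$. Then $h\circ G_A$ is $L$-Lipschitz whenever $\|A\|\le1$.

*Proof of Theorem 6.1(2).* **The case $s\ge2$.** Put $r=\min\{s,d-s\}$, and set all unused input coordinates to zero.

Let $\Omega$ range over the skew-symmetric $s\times s$ matrices with $\Omega_{ij}\in\{1,\dots,M\}/M^2$ for $i\le r$ and $i<j$, and with all other entries above the diagonal equal to zero. Let $A$ consist of the first $r$ rows of $e^\Omega$. Then $AA^\top=\mathrm{Id}$, and there are
$$N=M^{rs-r(r+1)/2}\ge M^{rs/4}$$
choices.

We have $\|\Omega\|\le s/M$. On this range, $\Omega\mapsto e^\Omega-\Omega$ is $(e^{s/M}-1)$-Lipschitz in Frobenius norm. The first $r$ rows of $\Omega-\Omega'$ hold at least half of its squared Frobenius norm. So distinct choices satisfy
$$\|A-A'\|_F\ge\tfrac12\|\Omega-\Omega'\|_F\ge1/(2M^2).$$

Let $Q$ be the law of $(0,b)$, with $b$ uniform in the unit ball of $\mathbb R^s$. The projection of $b$ on a unit vector has a unimodal density bounded by $\sqrt s$. Some row of $A-A'$ has norm at least $1/(2\sqrt sM^2)$, so Lemma A.5 applies.

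The law $\mu$ of $Ab$ does not depend on $A$. Let the source input be $(z,0)$ with $z\sim\mu$ and label $h(z)$. Let target $A$ have input law $Q$ and label $h(Ab)$. These are invariant pairs with a common source. Apply Lemma A.4 with $\beta=4r/M^2$ and $\beta'=0$. All targets have the same input law, so revealing it does not help.

**The case $s=1$.** Work in a plane and let $N=\lfloor\sqrt L\rfloor$. Choose $y:\mathbb Z_N\to\{0,1\}$ that differs from each of its nontrivial cyclic shifts in at least $N/4$ places. A random $y$ works for large $N$, since McDiarmid's inequality bounds the failure probability by $Ne^{-N/32}$.

The source is uniform on the points of the unit circle at angles $2\pi i/N$, with labels $y(i)$. Target $j$ is uniform on the points at angles $(2i+1)\pi/N$, with labels $y(j-i)$. Reflection in the axis at angle $(2j+1)\pi/(2N)$ maps the labeled source to target $j$. Projection on that axis is therefore jointly invariant.

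The projected source points are $\cos((4i-2j-1)\pi/(2N))$. They are distinct, because $4(i+i')\equiv4j+2\pmod{4N}$ is impossible. Their gaps are at least $2\sin^2(\pi/(2N))\ge2/N^2$. Hence the labels extend to an $L$-Lipschitz head with values in $[0,1]$. Apply Lemma A.4 with $\beta=\beta'=0$. ∎

*Proof of Theorem 6.1(3).* Put $r=d-s$. Let $A$ range over the $N=M^{rs}$ matrices with entries in $\{1,\dots,M\}/M^2$, so that $\|A\|\le1$. Let $Q=N(0,M^{-2}\mathrm{Id})$. The Gaussians in the hypothesis of Lemma A.5 have standard deviation at least $M^{-3}$, so the lemma supplies $h$ and $y$.

Define $P$ like $Q$, but with $b$ drawn from the discrete Gaussian on $M^{-2}\mathbb Z^s$, with weights proportional to $e^{-M^2|b|^2/2}$. Under $P$ we have $Ab\in M^{-4}\mathbb Z^r$. So $h(G_A(X))=h(a)$ for every $A$.

We compare the densities of $G_A(X)$ at a point $z$ under $P$ and $Q$. Up to normalization, they are the lattice sum and the integral of
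$$b\mapsto\exp\big(-M^2(|z-Ab|^2+|b|^2)/2\big).$$
This is a multiple of a Gaussian density with covariance $M^{-2}(\mathrm{Id}+A^\top A)^{-1}\succeq\mathrm{Id}/(2M^2)$. By Poisson summation, the lattice sum times $M^{-2s}$ equals the integral up to relative error
$$\sum_{\nu\in\mathbb Z^s\setminus\{0\}}e^{-\pi^2M^2|\nu|^2}\le e^{-M^2}.$$
The same holds for the normalizing constants. Thus the two laws of $G_A(X)$ are within TV $3e^{-M^2}$.

Under both $P$ and $Q$, each coordinate satisfies $\mathbb E\,e^{M^2X_i^2/4}\le2$. So both give mass at most $2^de^{-M^2/4}$ to the complement of $\mathbb B$. Let $P',Q'$ be their conditionings on $\mathbb B$, and let $p_A,q_A$ be the resulting densities of $G_A(X)$. Define
$$dQ_A=\big(\min\{1,p_A/q_A\}\circ G_A\big)\,dQ'+\big((1-q_A/p_A)_+\circ G_A\big)\,dP'.$$
This measure is supported in $\mathbb B$. Under it, $G_A(X)$ has density $\min\{p_A,q_A\}+(p_A-q_A)_+=p_A$, so $Q_A$ is a probability law that $G_A$ aligns exactly with $P'$. Its TV distance from $Q$ is at most
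$$3e^{-M^2}+3\cdot2^de^{-M^2/4}\le e^{-M}.$$

Take the source to be $P'$ with label $h(a)$. Take target $A$ to be $Q_A$ with label $h\circ G_A$. Apply Lemma A.4 with $\beta=4d/M^2+e^{-M}$ and $\beta'=e^{-M}$. For large $L$ we have $\exp(L^{1/8})\le e^M/8$, so the condition on $k$ holds. ∎

*Proof of Theorem 6.1(4).* Put $p=\lfloor(d-s-1)/2\rfloor\ge(d-s)/4$, $K=L/5$ and $\sigma=1/(8\sqrt d)$. Use coordinates $(a_0,a,a',b)\in\mathbb R\times\mathbb R^p\times\mathbb R^p\times\mathbb R^s$, and set any unused coordinate to zero. For $\|A\|\le1$, the quadratic
$$f_A=K\big(a_0-\langle a+Ab,a'\rangle\big)$$
belongs to $\mathcal F_2$ and factors through the encoder $(a_0,a+Ab,a')$.

Draw $z\in[-\sigma,\sigma]^p$, $z'\in\{\pm\sigma\}^p$, $b\in\{\pm\sigma\}^s$ and $Y\in[0,1]$ independently and uniformly. Put $z_0=\langle z,z'\rangle+Y/K$. The source input is $(z_0,z,z',0)$, and the target input is $(z_0,z-Ab,z',b)$. Both lie in $\mathbb B$ and satisfy $f_A(X)=Y$. These are invariant pairs with a common source.

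Use the prior $A=\Theta/(K\sigma^2\sqrt{ps})$, where $\Theta$ has independent standard Gaussian entries. The invalid event $\|A\|>1$ has probability at most $(64d/K)^2$.

Suppose that $k+m\le ps/2$. Given $(A,z',b,Y)$, the target coordinate $a$ is uniform on a cube shifted by $-Ab$, and $a_0=\langle a+Ab,z'\rangle+Y/K$. Modify the experiment by drawing $a$ from the unshifted cube and keeping this formula for $a_0$. The TV cost per point is at most
$$\mathbb E\|Ab\|_1/(2\sigma)\le32d^{3/2}/K.$$
There are at most $d^2$ target points, including a test point. The total cost is thus an arbitrarily small constant when $L\ge d^C$ with $C$ large.

In the modified experiment, an input amounts to $(a,z',b)$, which is independent of $\Theta$, together with the number
$$K(a_0-\langle a,z'\rangle)=Y+\langle\Theta,\omega\rangle,\qquad\omega=z'b^\top/(\sigma^2\sqrt{ps}).$$
The matrix $\omega$ has unit Frobenius norm and covariance $\mathrm{Id}/(ps)$.

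Reveal all $k+m$ training labels. The learner then knows $k+m$ linear measurements of $\Theta$. At the test point, $\langle\Theta,\omega\rangle$ is conditionally Gaussian. Its variance $\nu\in[0,1]$ is the squared distance of $\omega$ from the span of the training matrices. We have $\mathbb E\nu\ge1-(k+m)/(ps)\ge1/2$, so $\nu\ge1/4$ with probability at least $1/3$.

On that event, the learner must estimate a uniform $Y$ from $Y$ plus independent Gaussian noise of variance at least $1/4$. The Bayes absolute error of this problem is at least a positive absolute constant. Subtracting the TV cost and the probability of the invalid event leaves expected risk above $c$. Hence $k+m_q(\epsilon,k)>ps/2\ge s(d-s)/8$. ∎

### A.4 Discussions

**Scope.** The theorems concern one linear encoder shared by both domains. They also apply to linear encoders on any fixed bounded feature map into $\mathbb R^d$. They do not cover trainable nonlinear encoders, and we make no claim about running time.

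**Precision of alignment.** Theorems 4.1 and 4.2 are informative only for misalignment below about $1/\Gamma$. This tolerance is inverse polynomial for heads of fixed degree and exponentially small for general Lipschitz heads.

**Remaining gaps.** For Lipschitz heads, the upper bound contains $\log(dL/\epsilon)$ and the lower bounds contain $\log L$, so they need not match when $L$ is small. The transition between $\exp(L^{1/8})$ and $\exp(L^5)$ unlabeled points is not located exactly. For polynomial heads we prove that unlabeled data reduce the label cost, but not that the factor $s^2$ is optimal.
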